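# Breadth-First Trace Search of Logarithmic Depth Solves Weighted Matching

Claude

*Autonomous unpublished manuscript*

The local search of Bertsimas, Iancu, and Katz flips one variable at a time. It stays within distance $Q$ of the incumbent's *trace*, its pattern of violated and slack constraints, and it discards any solution that is no better than an earlier one with the same trace. For maximum matching, its known guarantee is $4/3$. We ask how large $Q$ must be for the search to be exact. With a first-in, first-out list and no hash collisions, we show that $Q\ge 6\log_2 m+6$ yields a maximum-weight matching in every graph on $m$ vertices. For unit weights, the relative error decreases exponentially in $Q$. Logarithmic depth is necessary for an idealized search that holds a closest solution for each trace it reaches; we do not prove a lower bound for the original rule. Finally, a variant that also combines pairs of stored solutions is exact with $Q=4$ and runs in polynomial time.

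*Key words:* integer programming; local search; matching; worst-case analysis

## 1. Introduction

General-purpose heuristics for binary optimization are given a constraint matrix and no information about its structure. One test of such a method is whether it solves the problems for which special-purpose algorithms are known. We apply this test to the search of Bertsimas et al. (2013), on the packing problem

$$\max\ \mathbf c'\mathbf x\quad\text{s.t.}\quad \mathbf{Ax}\le \mathbf 1,\quad \mathbf x\in\{0,1\}^n, \tag{1}$$

where $\mathbf A\in\{0,1\}^{m\times n}$ has $w$ ones in each column and $\mathbf c\in\mathbb Z^n$. For $\mathbf c=\mathbf 1$ and depth $Q=w^2$, they proved an approximation ratio of $w^2/(2w-1)$. When $w\ge3$, no fixed depth gives a ratio below $w/2$, as we note in §3.

The case $w=2$, which is matching, is different. Flipping an alternating path changes only two row sums, however long the path is, so a small depth leaves room for every augmentation. The obstacle is the pruning rule. In a nonbipartite graph, the first solution to claim a trace may already have deleted an edge that the augmenting path must delete later. This is the failure of "breadth-first search honesty" described by Vazirani (2012). We ask how much depth compensates for it.

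Special-purpose algorithms handle this difficulty with blossoms (Edmonds 1965) or with substitutes designed for matching (Blum 2015, Izumi et al. 2025), and they are much faster than anything studied here. The known guarantees for general-purpose searches are far weaker. Exchanges of $t$ edges leave a relative error of order $1/t$ (Hurkens and Schrijver 1989). Simulated annealing (Sasaki and Hajek 1988) and simple evolutionary algorithms (Giel and Wegener 2003) reach error $\epsilon$ in time $m^{O(1/\epsilon)}$, and can need exponential time to reach the optimum. We know of no earlier subexponential bound for solving nonbipartite matching exactly by a general-purpose single-flip search.

Our results, for $w=2$, are the following.

1. With a first-in, first-out (FIFO) list and an injective hash function, the unmodified search returns a maximum-weight matching from every starting point once $Q\ge6\log_2m+6$.

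2. Under the same assumptions and with unit weights, its relative error is at most $2^{-(Q-8)/6}$. Error $\epsilon$ thus requires only $m^{O(\log(1/\epsilon))}$ traces.

3. If each trace reached is represented by a solution closest to the incumbent, then for unit weights the depth needed for exactness is $\Theta(\log m)$, and the worst-case error is $2^{-\Theta(Q)}$. If the search instead keeps all ties within a generation, it needs depth $\Omega(\log m/\log\log m)$. These lower bounds concern the two variants only.

4. A variant that can also combine two stored solutions finds a maximum-weight matching in polynomial time with $Q=4$.

Section 2 recalls the algorithm. Section 3 proves the first two results, §4 the third, and §5 the fourth.

## 2. Algorithm

### 2.1. Notation

Let $\mathbf A$ be the incidence matrix of a graph $G=(V,E)$ with $m$ vertices and $n$ edges. Parallel edges are allowed. We identify binary vectors with edge sets, and write $c(x)$ for the weight of $x$, $V(x)$ for the vertices it covers, and $\triangle$ for symmetric difference. To *flip* an edge is to insert or delete it.

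The trace of $x$ records the violation in each row and whether that row is slack. If all degrees are at most two, the trace and the degree vector $\mathbf Ax$ determine each other, and the $\ell_1$ distance between two traces equals that between the degree vectors. We therefore use $\mathbf Ax$ as the trace.

### 2.2. Algorithm Outline

We use the setting of Theorem 2 of Bertsimas et al. (2013): the list is FIFO, and each trace has its own box. The algorithm works in rounds.

**Algorithm 1** (one round, with incumbent matching $z$)

1. Start the list with $z$, and set every box to $-\infty$.
2. Remove the first solution $x$ from the list. For each $y$ obtained from $x$ by one flip, in any order, do the following.
   - If $y$ is a matching and $c(y)>c(z)$, begin a new round with incumbent $y$.
   - Otherwise, test whether **(A1)** $\mathbf Ay\le2\cdot\mathbf 1$, **(A2)** $\|\mathbf Ay-\mathbf Az\|_1\le Q$, and **(A3)** $c(y)$ exceeds the value in the box of $\mathbf Ay$. If all three hold, write $c(y)$ in that box and append $y$ to the list.
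3. If the list is empty, return $z$. Otherwise, go to Step 2.

The *generation* of $z$ is zero, and that of an appended solution is one more than that of its parent. Solutions are appended in nondecreasing order of generation. A solution of generation $t$ differs from $z$ in at most $t$ edges.

To see the effect of (A3), take the path $0,1,\dots,9$ with additional edges $08$ and $57$, unit weights, $Q=4$, and $z=\{12,34,56,78\}$. The only augmenting path is $0,1,\dots,9$. Flipping its first six edges gives $\{01,23,45,78\}$. The matching $\{08,12,34,57\}$ has the same trace and needs only four flips, so it claims the box first. It no longer contains $78$, the next edge that the augmentation must delete. The search therefore cannot follow the path from $0$ to $9$.

## 3. Performance Guarantee for Matching

Let $Z^*$ be the optimal value of Problem (1), and $Z_H$ the value returned by Algorithm 1.

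**Theorem 1.** *Let $w=2$, and run Algorithm 1, with a FIFO list and one box per trace, from any matching.*

*(a) If $Q\ge6\log_2m+6$, then $Z_H=Z^*$ for every $\mathbf c\in\mathbb Z^n$.*

*(b) If $\mathbf c=\mathbf 1$, then $Z_H\ge(1-2^{-(Q-8)/6})Z^*$ for every $Q$.*

The proof follows four lemmas. We will order the flips of an improving path so that no competing solution can obstruct them, and so that the flipped edges always form few subpaths.

Fix an incumbent $z$ that is not optimal. For $\theta>0$, define
$$f_\theta(x)=c(x)-\theta\,|x\triangle z|.$$
Up to an additive constant, $f_\theta(x)$ is the weight of $x$ under $\omega_\theta$, where $\omega_\theta(e)=c_e+\theta$ for $e\in z$ and $\omega_\theta(e)=c_e-\theta$ otherwise. An edge of a matching $x$ is *forced* if it belongs to every matching $x'$ with $V(x')=V(x)$ and $f_\theta(x')\ge f_\theta(x)$.

**Lemma 1.** *Fix $\theta>0$. Let $z=x_0,x_1,\dots,x_T$ be matchings obtained by flipping distinct edges one at a time, with $c(x_T)>c(z)$ and $\|\mathbf Ax_t-\mathbf Az\|_1\le Q$ for all $t$. If every deleted edge is forced when it is deleted, then the round with incumbent $z$ finds an improvement.*

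*Proof.* Suppose that it does not. We show by induction that the list receives a solution $y_t$ of generation at most $t$ with $\mathbf Ay_t=\mathbf Ax_t$ and $c(y_t)\ge c(x_t)$. Take $y_0=z$.

Given $y_t$, we have $|y_t\triangle z|\le t=|x_t\triangle z|$, so $f_\theta(y_t)\ge f_\theta(x_t)$. If the next flip is a deletion, its edge is forced and lies in $y_t$. If it is an insertion, both ends of its edge are uncovered by $y_t$. In either case, $y_t$ has a neighbor with the trace of $x_{t+1}$ and weight at least $c(x_{t+1})$.

This neighbor satisfies (A1) and (A2). It is appended unless the list has already received a solution with the same trace and at least the same weight. By the FIFO rule, that solution also has generation at most $t+1$. This completes the induction. But $y_T$ is a matching better than $z$, and it would have ended the round. □

We choose an improvement of largest mean gain, as in minimum-mean cycle canceling (Goldberg and Tarjan 1989). Let $\theta^*>0$ be the maximum of $(c(x)-c(z))/|x\triangle z|$ over matchings $x\ne z$, and let $x^*$ be a maximizer closest to $z$. The components of $x^*\triangle z$ can be flipped separately, so there is only one, an alternating path or cycle.

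For $\theta>\theta^*$, the matching $z$ is the unique maximizer of $f_\theta$. For $\theta$ slightly larger than $\theta^*$, the matching $x^*$ is best among all the others. Fix a compact interval $J$ of such values, of positive length.

Next we trim the improvement. If $x^*\triangle z$ is a cycle, choose an edge $e_0\notin z$ on it and put $x^\circ=x^*-e_0$. Otherwise, put $x^\circ=x^*$. Now $x^\circ\triangle z$ is a path. Obtain $z^\circ$ from $z$ by deleting those end edges of this path that belong to $z$, and put
$$P=x^\circ\triangle z^\circ,\qquad U=V(x^\circ).$$
For $\theta\in J$, two facts hold.

- **(F1)** Every subset of $z$ is the unique maximizer of $f_\theta$ among matchings with its vertex set. Indeed, a competitor can be completed with the remaining edges of $z$.
- **(F2)** The matching $x^\circ$ maximizes $f_\theta$ among matchings with vertex set $U$. Indeed, a competitor, with $e_0$ added in the cycle case, is a matching other than $z$.

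Until the proof of Theorem 1, assume that $P\ne\varnothing$ and work in $G[U]$. Then $P$ is an augmenting path for $z^\circ$. Its ends $r,r'$ are the only vertices of $U$ that $z^\circ$ leaves uncovered, and the edges of $z$ in $G[U]$ are those of $z^\circ$.

We describe $P$ through a dual solution, as Gabow (2017) does for shortest augmenting paths. A matching *fills* an odd set $B$ if it has $(|B|-1)/2$ edges inside $B$. The algorithm of Edmonds (1965), see also Galil (1986), provides the following.

> **(E)** For rational edge weights $\omega$, there are numbers $p_v$, a laminar family $\mathcal L$ of odd vertex sets, and numbers $\lambda_B>0$ for $B\in\mathcal L$, such that every edge $uv$ satisfies
> $$p_u+p_v+\sum_{B\in\mathcal L:\ u,v\in B}\lambda_B\ \ge\ \omega(uv). \tag{2}$$
> Call an edge *tight* if equality holds. Every maximum-weight matching consists of tight edges and fills every member of $\mathcal L$. For each $B\in\mathcal L$ and $v\in B$, some matching of tight edges covers exactly $B-v$ and fills every member of $\mathcal L$ contained in $B$.

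We include all singletons in $\mathcal L$. Together with $U$, its members form a rooted tree under inclusion. The *level* of an edge is the smallest set of this tree containing both its ends. An edge *leaves* a set if exactly one of its ends lies there. A set of tight edges is *sealed* if at most one of them leaves each member of $\mathcal L$. In particular, a sealed set is a matching.

**Lemma 2.** *There are $\theta\in J$, a laminar family $\mathcal L$, a set of tight edges containing $z^\circ\cup x^\circ$, and numbers $\pi_v$ and $\kappa_B$, with the following properties.*

*(a) Both $z^\circ$ and $x^\circ$ fill each $B\in\mathcal L$. The* base *of $B$ is the vertex that $z^\circ$ does not match inside $B$.*

*(b) If $x$ is sealed, the maximizers of $f_\theta$ among matchings with vertex set $V(x)$ are exactly the sealed ones.*

*(c) A tight edge $uv$ of level $B$ has $\pi_u+\pi_v=\kappa_B+1$ if it belongs to $z^\circ$, and $\pi_u+\pi_v=\kappa_B-1$ otherwise.*

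*(d) On each $B\in\mathcal L$, the base minimizes $\pi$.*

*Proof.* Add to $\omega_\theta$ a bonus $K$ for covering each vertex of $U\setminus\{r,r'\}$, and a bonus $\omega_\theta(z^\circ)-\omega_\theta(x^\circ)$ for covering $r$. If $K$ is large, an optimal matching covers $U\setminus\{r,r'\}$. By parity, its vertex set is $V(z^\circ)$ or $U$. By (F1) and (F2), both $z^\circ$ and $x^\circ$ are optimal.

Apply (E) for each rational $\theta\in J$, and absorb the bonuses into the numbers $p_v$, so that (2) holds for $\omega_\theta$. There are finitely many laminar families and edge sets. Hence two values $\theta_1<\theta_2$ give the same family and the same tight edges. Let $\theta$ be their average. Part (a) follows from (E).

Average the two systems (2). Summing over a matching $x'$ with vertex set $W$ gives
$$\omega_\theta(x')\le\sum_{v\in W}\bar p_v+\sum_{B\in\mathcal L}\bar\lambda_B\left\lfloor|B\cap W|/2\right\rfloor .$$
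Equality holds exactly when $x'$ is sealed. This proves (b).

Now subtract the first system from the second and divide by $\theta_2-\theta_1$. On tight edges, this gives equations
$$\pi_u+\pi_v+\sum_{B\in\mathcal L:\ u,v\in B}\mu_B=\begin{cases}+1,&uv\in z^\circ,\\-1,&uv\notin z^\circ.\end{cases} \tag{3}$$
The sum depends only on the level of $uv$, which proves (c).

For (d), let $b$ be the base of $B$ and let $v\in B$. Sum (3) over the edges of $z^\circ$ inside $B$, and also over the matching of $B-v$ supplied by (E). The $\mu$-terms in the two sums agree. The first right-hand side is at least the second. Thus $-\pi_b\ge-\pi_v$. □

We use this value of $\theta$ from now on. For a nonsingleton set $B$ of the tree, let $G_B$ be the graph whose nodes are the children of $B$ and whose edges are the tight edges of level $B$. For a sealed $x$, its edges of level $B$ form a matching $x_B$ in $G_B$.

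An edge of $z^\circ$, traversed from $u$ to $v$, has *slope* $\pi_v-\pi_u$. Its *height* is the absolute value of its slope. We claim that
$$\text{the slopes of successive }z^\circ\text{-edges increase strictly along an alternating walk in }G_B. \tag{4}$$
Let $uv$ and $u'v'$ be successive such edges. The vertices $v$ and $u'$ are the bases of two children joined by a tight edge outside $z^\circ$. Lemma 2(c) and (d) give $\pi_v+\pi_{u'}\le\kappa_B-1$. The two slopes are $2\pi_v-\kappa_B-1$ and $\kappa_B+1-2\pi_{u'}$, so the second exceeds the first by at least four.

For a sealed $x$, call an edge $e\in x_B\cap z^\circ$ *safe* if every child of $B$ met by $x_B\setminus z^\circ$ is also met by an edge of $z^\circ_B$ whose height is at most that of $e$.

**Lemma 3.** *Let $x$ and $x'$ be sealed, with the same vertex set and the same edges leaving $B$. Then $x'$ contains every safe edge of $x_B\cap z^\circ$.*

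*Proof.* A sealed matching has an edge leaving a child $C$ exactly when it covers an odd number of vertices of $C$. Since $x$ and $x'$ agree on edges leaving $B$, the matchings $x_B$ and $x'_B$ cover the same children.

Suppose that a safe edge $e$ is missing from $x'$. Traverse $e$ in a direction of nonnegative slope, and continue along $z^\circ_B\triangle x'_B$. By (4), the walk cannot close up, so it ends at some child $D$.

If its last edge belongs to $x'_B$, then $D$ is covered by $x_B$ but not by $z^\circ_B$. This contradicts safety.

Otherwise, the last edge is some $e'\in z^\circ_B$, traversed from a child $C$ to $D$, and $x_B$ does not cover $D$. Thus $e'\notin x$, and in particular $e'\ne e$. The walk entered $C$ along $x'_B$, so $x_B$ covers $C$, necessarily by an edge outside $z^\circ$. By safety, the height of $e'$ is at most that of $e$. This contradicts (4). □

We now order the flips. Suppose that $B\in\mathcal L$ meets $P$. Each of $z^\circ$ and $x^\circ$ matches all but one vertex of $B$ internally. Hence $P$ meets $B$ in a single subpath, possibly one vertex, whose ends are these exceptional vertices. The edge of $z^\circ$ leaving $B$, if there is one, therefore lies on $P$. We call it the *stem* of $B$. Let $P(B)$ be the subpath together with the stem, and let $P(U)=P$.

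For a nonsingleton $B$, the children that meet $P$ form an alternating path in $G_B$. By (4), the heights of its $z^\circ$-edges first decrease and then increase. We can therefore list these children as $C_1,\dots,C_q$ so that:

- every initial part of the list is consecutive along the path;
- the list begins with the pairs joined by edges of $z^\circ_B$, in nondecreasing order of height;
- any other children, which lie at the ends of the path, come last.

Call one child containing the most vertices of $P$ *heavy*. We process it first, in the spirit of the register allocation rule of Sethi and Ullman (1970).

**Procedure** Flip$(B)$ (for a singleton, only Step 2 applies)

1. Call Flip on the heavy child.
2. Delete the stem of $B$, if it exists and is still present.
3. For $i=1,\dots,q$: call Flip$(C_i)$ unless $C_i$ is heavy; then, if an edge of $P\cap x^\circ$ joins $C_i$ to an earlier child, insert it.

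When Flip$(B)$ ends, all of $P(B)$ has been flipped.

**Lemma 4.** *Starting from $z^\circ$, the call* Flip$(U)$ *reaches $x^\circ$ through sealed matchings and deletes only forced edges. At all times, the flipped edges form at most $1+3\log_2|V(P)|$ subpaths.*

*Proof.* An edge is inserted only after the calls on both children that it joins have ended. If it leaves $D\in\mathcal L$, then $D$ is contained in one of these children, so any stem of $D$ has already been deleted. Hence every intermediate set is sealed.

Next, suppose that Flip$(C)$ is running for a child $C$ of $B$, and that the stem of $C$ is present and has level $B$. We claim that this stem is safe. If $C$ is heavy, no edge of level $B$ has been inserted. Otherwise, the inserted edges meet only children listed before $C$, and the claim follows from the ordering.

Consider a moment when the stem of $D$ is about to be deleted from the current matching $x$. Let $U=B_0\supset B_1\supset\dots\supset B_k=D$ be the active calls. Let $x'$ be a matching with $V(x')=V(x)$ and $f_\theta(x')\ge f_\theta(x)$. By Lemma 2(b), $x'$ is sealed. We show by induction that $x$ and $x'$ have the same edges leaving each $B_i$. No edge leaves $B_0$.

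If no edge of $x$ leaves $B_{i+1}$, then by parity no edge of $x'$ does. Otherwise, the leaving edge is the stem, because the call on $B_{i+1}$ has not ended. If this stem also leaves $B_i$, it belongs to $x'$ by induction. If not, it has level $B_i$ and is safe, so it belongs to $x'$ by Lemma 3. As $x'$ is sealed, it has no other edge leaving $B_{i+1}$. Taking $B_k=D$ shows that the deleted edge is forced.

Finally, we show by induction that the edges flipped during Flip$(B)$ always form at most $1+3\log_2|B\cap V(P)|$ subpaths. This is clear for singletons, and it follows by induction during Step 1. If $q=1$, nothing further is flipped. If $q\ge2$, the bound is at least four. In Steps 2 and 3, apart from the work of the current subcall, the flipped edges then form at most three subpaths. These come from the heavy child, the stem of $B$, and the children already joined together. Each subcall in Step 3 concerns at most half of the vertices of $B\cap V(P)$. The total is therefore at most
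$$3+1+3\log_2\big(|B\cap V(P)|/2\big)=1+3\log_2|B\cap V(P)|.\qquad\square$$

*Proof of Theorem 1.* Let $z$ be a nonoptimal incumbent. First delete the at most two edges of $z\setminus z^\circ$, which are forced by (F1). Then run Flip$(U)$ if $P\neq\varnothing$; if $P=\varnothing$, take any $\theta\in J$. In the cycle case, finish by inserting $e_0$, which restores the trace of $z$.

Until that insertion, the flipped edges form at most $3+3\log_2m$ subpaths of the alternating path $x^\circ\triangle z$. Each maximal subpath contributes two to the trace distance. If $Q\ge6\log_2m+6$, Lemmas 1 and 4 show that the round improves $z$. This proves (a).

For (b), suppose that the returned matching $z$ is not maximum. With unit weights, $z^\circ=z$ and $P$ is a shortest augmenting path. Let it contain $k$ edges of $z$, and hence $2k+2$ vertices. The last round failed, so
$$Q<2+6\log_2(2k+2),$$
that is, $k+1>2^{(Q-8)/6}$. There are $Z^*-Z_H$ disjoint augmenting paths, each with at least $k+1$ edges of a fixed maximum matching. Thus $Z^*-Z_H\le Z^*/(k+1)$. □

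We add two remarks. First, at most $(2m+1)^Q$ traces satisfy (A2). The number of rounds, and the number of updates of each box in a round, are at most $\|\mathbf c\|_1+1$. With $Q=\lceil6\log_2m\rceil+6$, the running time is therefore quasi-polynomial for polynomially bounded weights.

Second, the standard tight example for bounded exchanges shows why $w\ge3$ behaves differently. Take a $w$-regular graph of girth greater than $Q+1$, with one row for each half-edge. Give each vertex a column containing its half-edges, and each edge a column containing its two halves and $w-2$ private rows. Start from the vertex columns. Because of the private rows, every solution examined has at most $Q+1$ edge columns. These form a forest, so no improvement is found, although the optimum is $w/2$ times larger.

## 4. Lower Bounds on the Depth

In this section $\mathbf c=\mathbf 1$, so the trace determines the objective value, and a box goes to the first solution that reaches it. We consider two ways of removing this dependence on arrival order.

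- The *exact-table search* replaces each solution, before appending it, by any solution with the same trace that is closest to $z$.
- The *tie-keeping search* applies (A3) only against earlier generations. It keeps all solutions of the first generation that reaches a trace.

The proof of Lemma 1 applies to both variants, so both satisfy Theorem 1 for unit weights.

**Theorem 2.** *For every integer $Q\ge1$, there is a graph with a nonmaximum matching $z$ on which the search of depth $Q$, started at $z$, returns $z$, where*

*(a) $m<2^{28Q+3}$ for the exact-table search;*

*(b) $m\le2^{O(Q\log 2Q)}$ for the tie-keeping search.*

Both parts use one family of graphs. A *gadget* of rank $0$ is an edge $ab$ of $z$, with *terminals* $a,b$. A gadget of rank $j$ has two *children* of rank $j-1$ and four vertices of its own: terminals $a,b$, and vertices $a',b'$. The edges $aa'$ and $bb'$ belong to $z$. We join $a'$ to both terminals of the first child, and $b'$ to both terminals of the second. We also add all four *cross edges* between the terminals of the two children. A gadget of rank $j$ contains $3\cdot2^j-2$ edges of $z$, which cover it.

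The graph $G_k$ consists of a gadget of rank $k$ and two further vertices, each joined to both of its terminals. It has $m=6\cdot2^k-2$ vertices. In every gadget, only the terminals have outside neighbors, and they have the same ones.

Given a solution $x$, a *defect* is a vertex whose degrees in $x$ and $z$ differ. A gadget is *clean* if it contains no defect, and *dirty* otherwise. By parity, either zero or two edges of $x$ leave a clean gadget. In the second case we say that it is *on*. Then $a'$ and $b'$ are matched into the children, so both children are on. By induction, $x$ uses no edge of $z$ in a gadget that is on.

Also by induction, a gadget without its terminals has a perfect matching. Thus $G_k$ has a perfect matching. Every matching larger than $z$ is perfect, turns the top gadget on, and is disjoint from $z$.

**Lemma 5.** *Let $k=28Q$. If $x$ has at most $Q$ defects and is closest to $z$ among solutions with its trace, then $|z\setminus x|\ne2^k$.*

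*Proof.* The trace fixes $|x|$, so $x$ minimizes $|z\setminus x|$. In particular, $x$ agrees with $z$ on every clean gadget that is not on. If the top gadget is clean, then $|z\setminus x|$ is $0$ or $3\cdot2^k-2$, and we are done. Assume that it is dirty.

Call a dirty gadget *plain* if exactly one child is dirty and no defect lies among its own vertices or its children's terminals. Fewer than $Q$ gadgets have two dirty children, and each defect violates the second condition for at most two gadgets. Hence at most $3Q$ dirty gadgets are not plain. The plain gadgets form at most $3Q$ descending chains, each ending just above a nonplain one.

Consider a plain gadget, and count the edges of $x$ that leave it.

- If there are two, each child receives an edge from $a'$ or $b'$. The clean child is then on and uses one cross edge, so two edges leave the dirty child.
- If there are none and the clean child is on, two cross edges are used. Again, two edges leave the dirty child.
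- If there is one, the clean child is not on.

To prove the last statement, let $oa$ be the leaving edge, and suppose that the clean child is on. At most two edges leave the dirty child. So $a'$ is matched into the clean child, and a single cross edge ends at a terminal $u$ of the dirty child. Remove $oa$, $bb'$, and the edges of $x$ meeting the clean child. Insert $ob$, $aa'$, $b'u$, and the edges of $z$ in the clean child. This preserves all degrees and decreases $|z\setminus x|$, a contradiction.

It follows that once a clean child along a chain is on, so are all lower clean children along that chain. Let $S$ be the sum of $2^{\mathrm{rank}}$ over the maximal clean gadgets that are on. Each chain contributes a difference of two powers of two. Each nonplain gadget contributes zero or one power of two. Thus $S$ is a signed sum of at most $9Q$ powers of two.

Among nonnegative integers, adding or subtracting a power of two creates at most one additional run of ones in the binary expansion. Performing the additions first shows that $S$ has at most $9Q$ runs.

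There are at most $Q(k+1)$ dirty gadgets. Each has at most two clean children and at most two edges of $z$ of its own. Therefore
$$\big|\,|z\setminus x|-3S\,\big|\le4Q(k+1)<2^{8Q}.$$
If $|z\setminus x|=2^{28Q}$, then $S/2^{8Q}$ differs from $4^{10Q}/3$ by less than $1/3$. Its integer part is then $(4^{10Q}-1)/3$, whose binary expansion $1010\cdots01$ has $10Q$ runs of ones. This is a contradiction. □

*Proof of Theorem 2.* For (a), take $k=28Q$. In the exact-table search, $|z\setminus x|$ increases by at most one from a listed solution to its successor. It starts at zero, and an improvement requires the value $3\cdot2^k-2$. Some listed solution would thus have $|z\setminus x|=2^k$, which Lemma 5 excludes.

For (b), we count orbits, a standard way to bound the number of stages of a symmetric iteration. Each gadget has a reflection that exchanges $a$ with $b$, $a'$ with $b'$, and its two children, and fixes everything outside it. These reflections generate a group of automorphisms of $G_k$ preserving $z$. Every generation of the tie-keeping search is invariant under this group. Each nonempty generation therefore uses up at least one whole orbit of traces.

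A trace satisfying (A2) is described by a sequence of at most $Q$ signed vertices. Fix an initial part of such a sequence. At most $Q(k+1)$ gadgets contain one of its vertices. Inside a maximal gadget containing none, the reflections fix the initial part and leave at most $2(k+1)$ orbits of vertices. Up to symmetry, there are thus $O(Qk^2)$ choices for the next signed vertex.

The number of nonempty generations is consequently at most $(CQk^2)^Q$, for an absolute constant $C$. An improvement needs at least $2^k$ generations. A sufficiently large $k=O(Q\log 2Q)$ rules this out. □

## 5. Recombination

The logarithm in Lemma 4 comes from holding finished subpaths while another is built. It disappears if the search can build them separately and then combine them. Doerr et al. (2012) showed that a similar operation speeds up evolutionary algorithms for shortest paths.

We represent a solution $z\triangle F$ by its flip set $F$, and keep one box for each trace and each value of $|F|$.

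**Algorithm 2** (one round, with incumbent $z$)

1. Store the empty set.
2. For $t=1,\dots,m$, form all sets $F$ of size $t$ that are a stored set plus one edge, or a disjoint union of two stored sets. Discard those for which $z\triangle F$ violates (A1) or (A2). For each trace, store the set maximizing $c(z\triangle F)$, breaking ties in favor of the lexicographically largest vector $z\triangle F$.
3. If the best stored matching is better than $z$, begin a new round with it. Otherwise, return $z$.

**Theorem 3.** *For $w=2$ and $Q=4$, Algorithm 2 returns a maximum-weight matching after $O(m\log(2+\|\mathbf c\|_1))$ rounds, each taking polynomial time.*

The proof splits an improving path at a suitable edge. That edge plays the role of the bridge in the theorem of Kotzig (1959) on unique perfect matchings, and of the bridges in Vazirani (2012).

*Proof.* Let $z$ be nonoptimal. Put $\tilde c_j=c_j+\eta2^{-j}$ for a small rational $\eta>0$, so that $\tilde c$ ranks solutions exactly as Step 2 does. Let $\theta$ be the largest value of $(\tilde c(x)-\tilde c(z))/|x\triangle z|$ over matchings $x\ne z$. Choose a maximizer $x^*$ for which $P=x^*\triangle z$ is connected.

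For small $\eta$, the matching $x^*$ also maximizes the mean gain under $c$. Any two matchings differ in at most $m$ edges, so
$$c(x^*)-c(z)\ge(Z^*-c(z))/m. \tag{5}$$
We will show that $P$ is stored.

Both $z$ and $x^*$ maximize $\tilde c(x)-\theta|x\triangle z|$ over all matchings. Apply (E) to the corresponding edge weights on $G$. Define levels and sealed sets as before, with root $V$, and define stems with respect to $z$. Call $F\subseteq P$ *closed* if $z\triangle F$ is sealed.

By the calculation in Lemma 2(b), if $F$ is closed, then $z\triangle F$ maximizes $\tilde c$ among solutions with its trace and its distance from $z$. A closed set with at most two components satisfies (A1) and (A2). It is therefore stored whenever it is formed.

For a connected closed set $F$ with at least two edges, choose $e(F)\in F\setminus z$ whose level is maximal under inclusion. If $P$ is a cycle, write $e_0=e(P)$, and consider only $P$ itself and subsets of $P-e_0$. We show by induction on $|F|$ that every such connected closed set is stored. Sets of size one are formed from the empty set.

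Let $e=e(F)$. The set $F-e$ is closed, since deleting an edge preserves sealedness. We claim that each of its components is closed. Otherwise it has two components, and one of them contains an edge $e'\notin z$ leaving some $D\in\mathcal L$ whose stem lies in the other.

As in §3, $P$ meets $D$ in a single subpath, which joins $e'$ to that stem. This subpath contains $e$ or, in the cycle case, $e_0$. The level of that edge is contained in $D$, whereas the level of $e'$ strictly contains $D$. This contradicts the choice of $e$ or of $e_0$, and proves the claim.

By induction, the components of $F-e$ are stored. Hence $F-e$ is stored, and then so is $F$. In particular, $P$ is stored.

By (5), each round multiplies the integer optimality gap by at most $1-1/m$, which gives the bound on the number of rounds. A round has $O(m^5)$ boxes, so it takes polynomial time. □

## 6. Conclusions

With a FIFO list and one box per trace, the search of Bertsimas et al. (2013) solves weighted nonbipartite matching at logarithmic depth. It uses no blossoms or dual variables; these enter only in proving that some order of flips survives the pruning. Logarithmic depth is necessary when each box holds a closest solution, while a variant that combines stored solutions needs only $Q=4$.

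We have not proved a growing lower bound for Algorithm 1 itself. Its boxes may hold solutions that are not closest to the incumbent, and its scanning order breaks symmetry, so neither argument of §4 applies. We conjecture that it also needs depth $\Omega(\log m)$.
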